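\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Limit Sets of Bayesian Nash Equilibria in Infinite Bayesian Games under Uniform Discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which Bayesian Nash Equilibria (BNE) of a two-player game with finite actions are selected when the types are discretized on finer and finer uniform grids. We record an equilibrium through one component of the second player's action, called the message. For continuous utilities with computable rational values at rational types, we prove that the possible sets of limiting message strategies are exactly the cluster sets of computable sequences. Every such set already occurs in a zero-sum game with independent uniform types and piecewise cubic utilities with rational coefficients.

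Equilibria always converge along some subsequence of the grids. We construct a game of the same class in which no algorithm, deterministic or randomized, can list such a subsequence. This remains true if the $n$-point game need only be solved to accuracy $n^{-c}$, for a constant $c$ depending on the game. In another game, equilibria converge along the whole sequence of grids, but only to a strategy with a noncomputable threshold.
\end{abstract}

\section{Introduction}
Bayesian games \cite{harsanyi} with continuous types are often solved by restricting the types to a grid. Huang and Zhu \cite{HZ} justify this practice for finite actions and continuous utilities. They show that equilibria of the games on the grids $\{1/n,\dots,n/n\}$ converge weakly, along a subsequence, to a BNE of the infinite game. Related results on limits of equilibria appear in \cite{MW,GXZ,GMM}, and the authors in \cite{ZCH,BFO} bound the gain from deviating from a discretized equilibrium. These results leave the limit unidentified when the infinite game has several equilibria. Finite approximations have also been used to refine equilibria \cite{SS}, and the outcome can depend on the approximation chosen \cite{KPS}.

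In this paper, we keep the uniform grid of \cite{HZ} and ask two questions about its convergence theorem. Which equilibria can the grid select? Can the convergent subsequence be found? To our knowledge, neither has been studied. We answer both using \emph{cubic games}, which are zero-sum games whose utilities are rational combinations of $\max(\theta_2-\theta_1,0)^k$ for $k=1,2,3$. Such a game is described by three rational matrices, and each of its discretizations is a linear program. We attach a message to each action of the second player and prove the following.
\begin{itemize}
\item The sets of limiting message strategies of exact BNE in cubic games are precisely the cluster sets of computable sequences. General-sum games with continuous utilities that have computable rational values at rational types give no further sets (Theorem \ref{thm:limit}).
\item In one cubic game, no algorithm lists levels $n_1<n_2<\cdots$ along which equilibria converge, however the equilibria are chosen. Randomization does not help, and neither does a tolerance of $n^{-c}$ for a suitable constant $c$ (Theorem \ref{thm:schedule}). In particular, repeated halving of the grid fails.
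\item Equilibria of a cubic game can converge along all levels to a noncomputable limit. Deciding whether they can be chosen to converge along all levels is $\Pi^0_3$-complete (Corollary \ref{cor:full}).
\end{itemize}

The form of the first result follows Gayral, Sablik and Taati \cite{GST}, who characterize the zero-temperature limit sets of a class of lattice models in terms of computability. The possible behavior of abstract computable sequences is known \cite{Specker,LZ,BGM}, and learning dynamics in games can simulate Turing machines \cite{AFP}. Our contribution is to produce this behavior by refining the grid of one fixed static game.

The key step is an exact identity. A combination of two integral operators of the game vanishes in the continuum, but equals $n^{-2}$ times the identity on the grid. It lets each type inspect its neighbors, although the utilities do not involve $n$. We then adapt two classical ideas, that linear programs evaluate circuits \cite{DLR} and that piecewise linear recurrences simulate machines \cite{SiSo}. Our games are specially built. They have many actions, a continuum of BNE, and a kink on the diagonal. We make no claim about smooth utilities or about nonuniform or random grids.

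\section{Bayesian Games with Piecewise Cubic Utilities}
We use the model of \cite{HZ}. In the game $\Gamma$, two players have finite action sets $\mathcal{X},\mathcal{Y}$ and private types $\theta_1,\theta_2\in[0,1]$. Once the prior density is absorbed into the utilities, the types are independent and uniform. The utilities $u^{x,y}$ and $v^{x,y}$ of players $1$ and $2$ are continuous on $[0,1]^2$. The level-$n$ game $\Gamma^n$ has the same utilities and independent uniform types in $\{1/n,\dots,n/n\}$. A pair of behavioral strategies is an $\varepsilon$-BNE if neither player can raise his ex ante expected utility by more than $\varepsilon$, and a BNE if this holds with $\varepsilon=0$. We write $h:=1/n$ and $a_+:=\max(a,0)$, entrywise for vectors.

\begin{definition}[Cubic Game]
The game $\Gamma$ is cubic if there are rational matrices $A^{(1)},A^{(2)},A^{(3)}$ with
\[
v^{x,y}(\theta_1,\theta_2)=-u^{x,y}(\theta_1,\theta_2)=\sum_{k=1}^3 A^{(k)}_{xy}\,(\theta_2-\theta_1)_+^k .
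\]
\end{definition}
These utilities depend only on $\theta_2-\theta_1$. Thus $\Gamma^n$ is unchanged if both players use the midpoints or the left endpoints of the cells.

\subsection{Limit Sets in Distributional Form}
We represent a strategy $\sigma_2$ by the functions $G^y(\theta):=\int_0^\theta\sigma_2(y|t)\,dt$, and likewise for player $1$. A strategy of $\Gamma^n$ is regarded as constant on each cell $((j-1)h,jh]$. This changes the step functions of \cite{HZ} by at most $h$ and does not affect their limits. The set $\G^{\mathcal{Y}}$ of all strategies is compact in the uniform metric on the functions $G^y$. We call convergence in this metric \emph{weak}, as it is equivalent to weak convergence of $\sigma_2$ in $L^2$.

Expected utilities are jointly continuous under weak convergence, as one sees by approximating the utilities by polynomials. Also, every deviation in $\Gamma$ is the limit of its cell averages. Hence a weak limit of $\varepsilon_n$-BNE of $\Gamma^n$ with $\varepsilon_n\to0$ is a BNE of $\Gamma$ (cf.\ \cite{HZ,MW}).

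Fix $\M:=\{0,\dots,d\}$ with $d\ge1$. We equip each game with a map $\mathcal{Y}\to\M$ that assigns a \emph{message} to each action of player $2$. A strategy of player $2$ then induces a \emph{message strategy} in $\G^{\M}$.

\begin{definition}[Schedule and Limit Set]
A schedule is a sequence of levels $n_1<n_2<\cdots$. It is convergent if some BNE of the games $\Gamma^{n_i}$ converge weakly. The limit set $\Lambda(\Gamma)\subseteq\G^{\M}$ consists of the message strategies of all such limits, over all schedules.
\end{definition}
Let $E_n$ be the set of message strategies of the BNE of $\Gamma^n$. By compactness, $\Lambda(\Gamma)$ is the set of cluster points of sequences whose $n$-th term lies in $E_n$.

A \emph{word} $\omega\in\M^l$ is the pure strategy that sends its $i$-th letter on $((i-1)/l,i/l]$. Words are dense in $\G^{\M}$ and have computable distances. Our answer is stated in terms of cluster sets of computable sequences of words. These sets have a known intrinsic description \cite[Sec.~9]{BGM}, which we do not need in the proofs. They are the nonempty sets whose complement is the union of a list of open balls, with words as centers and rational radii, that can be enumerated with an oracle for the halting problem.

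\section{Simulation of Recurrences by Discretized Games}
For $s\in\mathbb{R}^n$, put $(K_ks)_j:=h\sum_{i}(jh-ih)_+^k s_i$. Let $Z$ be the shift $(Zs)_j=s_{j-1}$, with $s_0=0$. The power series $\sum_i i^kz^i$ give
\[
K_1=h^2Z(I-Z)^{-2},\qquad K_2=K_1P,\qquad K_3=K_1R,
\]
where
\[
P:=h(I+Z)(I-Z)^{-1},\qquad R:=h^2(I+4Z+Z^2)(I-Z)^{-2}=h^2I+6K_1 .
\]
All these matrices commute. In both the $\ell_1$ and $\ell_\infty$ operator norms, $\|P\|\le2$ and $\|R\|\le4$. Expanding the numerators shows that
\begin{equation}\label{eq:key}
R-P^2=2K_1,\qquad 3P^2-2R=h^2I .
\end{equation}

Let $\xi_0:=\one$ be the all-ones vector, and let $\xi=(\xi_1,\dots,\xi_N)$ be unknown vectors in $\mathbb{R}^n$. A \emph{signal} is an expression
\[
K_1\sum_{\nu=0}^N\pi_\nu(P,R)\,\xi_\nu ,
\]
where the $\pi_\nu$ are rational polynomials that have no constant term and do not depend on $n$. By \eqref{eq:key}, both $K_1^2\xi_\nu$ and $h^2K_1\xi_\nu$ are signals. Signals are closed under multiplication by $P$, $R$, $K_1$ and $h^2$.

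For the rest of this section, fix an integer $D\times D$ matrix $W$, vectors $\alpha,\beta\in\mathbb{N}^D$, and rational polynomials $\phi_{m,i}$ for $m\in\M$ and $1\le i\le D$. Consider the recurrence
\begin{equation}\label{eq:rec}
w_4:=\alpha+n^2\beta,\qquad w_{j+1}:=(Ww_j)_+ .
\end{equation}
Given $\gamma>0$, put $X_j:=h^{10}\gamma^{j-3}w_j$ for $4\le j<n$, and $X_j:=0$ for all other $j$. Let $X^i\in\mathbb{R}^n$ be the sequence of $i$-th coordinates of $X_1,\dots,X_n$. The \emph{score} of message $m$ is the vector
\begin{equation}\label{eq:score}
f_m:=\sum_{i=1}^D\phi_{m,i}(P,R)X^i .
\end{equation}
We first obtain the scores from a convex program, and then turn the program into a game.

\begin{lemma}[Recurrence as a Convex Program]\label{lem:program}
One can compute rationals $\gamma\in(0,1/2]$ and $\eta>0$, finitely many signals $g_i$, and signals $o_m$ for $m\in\M$, such that for all large $n$ the function
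\[
J(\xi):=\sum_{j=1}^n\Big[\max_{m}o_m(\xi)_j+2\sum_i\big(g_i(\xi)_j\big)_+\Big]
\]
has a minimizer $\xi^*$ with the following properties. Its entries are $O(h^2)$, it satisfies $g_i(\xi^*)\le0$ for all $i$, and $o_m(\xi^*)-\eta f_m$ does not depend on $m$.
\end{lemma}

\begin{proof}
\emph{Step 1: access to neighbors.} Take $N=3D+3$, and let $U_j\in\mathbb{R}^N$ collect the $j$-th entries of $K_1^2\xi_1,\dots,K_1^2\xi_N$. Since $K_1^2=h^4Z^2(I-Z)^{-4}$, we have $U_1=U_2=0$, and the same convolution defines $U_{n+1}$. Put $U_j=0$ for $j\le0$. Any values of $U_3,\dots,U_{n+1}$ are attained by taking the $j$-th entries of $\xi$ to be
\begin{equation}\label{eq:inverse}
h^{-4}\,(U_{j+2}-4U_{j+1}+6U_j-4U_{j-1}+U_{j-2})
\end{equation}
for $j<n$, and zero for $j=n$. As sequences in $j\in\{1,\dots,n\}$, the coordinates of $U_j$ are signals. So are those of $U_{j-1}+U_{j+1}$, because they equal $(h^2K_1\xi_\nu+2K_1^2\xi_\nu)_j$.

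\emph{Step 2: impulses.} We have $(K_1^k\one)_j=h^{2k}\binom{j+k-1}{2k}$. For $k\in\{2,3\}$, set
\[
\iota^{(k)}_j:=\binom{j+k-1}{2k}-(2k+1)\binom{j+k}{2k+2}.
\]
Then $h^{2k+2}\iota^{(k)}=(h^2K_1^k-(2k+1)K_1^{k+1})\one$ is a signal. The number $\iota^{(k)}_j$ is $0$ for $j\le k$ and $1$ for $j=k+1$. It is nonpositive for $j\ge k+2$, since the ratio of the second binomial coefficient to the first is then
\[
\frac{(j+k)(j-k-1)}{(2k+1)(2k+2)}\ge\frac1{2k+1}.
\]

\emph{Step 3: a direction of time.} Signals see only the sum of the two neighbors, so we store the state in three blocks used in rotation. Split $U_j$ into scalars $U^{\rm a}_j,U^{\rm b}_j,U^{\rm c}_j$ and blocks $U^r_j\in\mathbb{R}^D$ for $r\in\mathbb{Z}/3\mathbb{Z}$. Define $Q_j\in\mathbb{R}^N$ by
\begin{gather*}
Q^{\rm a}_j:=h^{10}\iota^{(3)}_j,\qquad Q^{\rm b}_j:=h^{8}\iota^{(3)}_j,\qquad Q^{\rm c}_j:=h^{6}\iota^{(2)}_j,\\
Q^r_j:=\gamma\Big[W\big(U^{r-1}_{j-1}+U^{r-1}_{j+1}\big)-\big(U^{\rm c}_j+\one^{\top}U^{r+1}_j\big)\one+1_{\{r=1\}}\big(U^{\rm a}_j\alpha+U^{\rm b}_j\beta\big)\Big].
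\end{gather*}
The coordinates of $Q$ are signals. For $U=(U_1,\dots,U_n)$, put $\Psi(U)_j:=(Q_j)_+$ if $j<n$, and $\Psi(U)_n:=0$. Each $U_j$ enters at most three of the vectors $Q_{j'}$, with coefficients independent of $n$. We can therefore compute $\gamma\le1/2$ such that $\Psi$ is $\frac14$-Lipschitz in $\ell_1$ for all $n$, $\gamma\|W\|_1\le1$, and $\gamma\|W\|_1^2\le1$.

Define $U^*$ by
\[
U^{\rm a}_4=h^{10},\qquad U^{\rm b}_4=h^8,\qquad U^{\rm c}_3=h^6,\qquad U^{j\bmod3}_j=X_j,
\]
with all other entries zero. Note that $\|X_j\|_1\le\|X_4\|_1=O(h^8)$. We claim that $\Psi(U^*)=U^*$ for large $n$.

Step 2 proves this for the three scalars. For $j\le2$ we have $Q^r_j=0$. For $j=3$, each entry of $Q^r_3$ is at most $\gamma(\|WX_4\|_1-h^6)\le0$. For $4\le j<n$ there are three cases.
\begin{itemize}
\item If $r\equiv j$, then $Q^r_j=\gamma WX_{j-1}$ for $j\ge5$, and $Q^1_4=\gamma h^{10}(\alpha+n^2\beta)$. Thus $(Q^r_j)_+=X_j$.
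\item If $r\equiv j-1$, then $Q^r_j=\gamma(WX_{j+1}-\|X_j\|_1\one)\le0$, because $\|WX_{j+1}\|_1\le\gamma\|W\|_1^2\|X_j\|_1$.
\item If $r\equiv j+1$, then $Q^r_j=0$.
\end{itemize}
This proves the claim. Put $U^*_{n+1}:=-U^*_{n-1}$, so that $Q_n\le0=U^*_n$. Obtain $\xi^*$ from \eqref{eq:inverse}. Its entries are $O(h^2)$.

\emph{Step 4: optimality.} Let the $g_i$ be the coordinates of $-U$ and of $Q-U$. They are nonpositive at $\xi^*$. Let $f_m(U)$ be given by \eqref{eq:score} with $U^0+U^1+U^2$ in place of $X$, and put
\[
o_m(\xi)_j:=\one^\top U_j+\eta f_m(U)_j .
\]
Choose $\eta$ so that $\Omega(U):=\eta\sum_j\max_mf_m(U)_j$ is $\frac12$-Lipschitz in $\ell_1$ for all $n$. The bounds on $\|P\|$ and $\|R\|$ allow this.

For real $a$ and $q$, the quantity $a+2(-a)_++2(q-a)_+$ is at least $q_++|a-q_+|$, and also at least $|a|$. Apply the first bound to the entries of $(U_j,Q_j)$ for $j<n$, and the second for $j=n$. With $\delta:=\|U-U^*\|_1$, we obtain
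\begin{align*}
J(\xi)&\ge\|\Psi(U)\|_1+\|U-\Psi(U)\|_1+\Omega(U)\\
&\ge\big(\|U^*\|_1-\tfrac14\delta\big)+\tfrac34\delta+\big(\Omega(U^*)-\tfrac12\delta\big)=J(\xi^*).\qedhere
\end{align*}
\end{proof}

For a strategy of player $2$ in $\Gamma^n$, let $z_{m,j}$ be the probability that type $jh$ sends message $m$.

\begin{theorem}[Simulation]\label{thm:sim}
From $W,\alpha,\beta$ and the $\phi_{m,i}$, one can compute $\gamma\in(0,1/2]$, a constant $C$, and a cubic game $\Gamma$ with the following properties.
\begin{enumerate}[(a)]
\item For all large $n$ and all $\varepsilon\ge0$, every $\varepsilon$-BNE of $\Gamma^n$ satisfies
\[
\sum_{j=1}^n\sum_{m\in\M}z_{m,j}\Big(\max_{m'}f_{m',j}-f_{m,j}\Big)\le Cn^3\varepsilon .
\]
\item One can choose a BNE of each $\Gamma^n$ so that these BNE converge weakly along every schedule on which their message strategies converge.
\item Every element of $\G^{\M}$ is the message strategy of a BNE of $\Gamma$.
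\end{enumerate}
\end{theorem}

\begin{proof}
The idea is that player $1$ reports all the vectors $P^pR^q\xi_\nu$, while player $2$ bets on inconsistencies between the reports.

\emph{The game.} Take the signals of Lemma \ref{lem:program}. Let $\Delta$ bound the degrees of the polynomials in the signals $g_i$ and $\bar o_m:=h^2o_m$. Consider the indices $\kappa=(\nu,p,q)$ with $0\le\nu\le N$ and $p+q\le\Delta$. An action of player $1$ is a vector $x$ with $x_{(0,0,0)}=1$ and $x_\kappa\in\{-4^\Delta,4^\Delta\}$ for the other indices. Given his strategy in $\Gamma^n$, let $s_\kappa\in\mathbb{R}^n$ list the means of $x_\kappa$ at his $n$ types, and put $\xi_\nu:=s_{(\nu,0,0)}$. For $p+q\ge1$, define
\[
\rho_\kappa:=\begin{cases}K_2s_{(\nu,p-1,q)}&\text{if }p\ge1,\\ K_3s_{(\nu,0,q-1)}&\text{if }p=0,\end{cases}
\qquad\quad e_\kappa:=K_1s_\kappa-\rho_\kappa .
\]
For $g$ among the signals $g_i$ and $\bar o_m$, obtain $\hat g$ by replacing each term $K_1P^pR^q\xi_\nu$ with $\rho_{(\nu,p,q)}$. This replacement is exact if $p+q=1$. Otherwise $\rho_\kappa=T(\rho_{\kappa'}+e_{\kappa'})$, where $\kappa'$ is the index in the definition of $\rho_\kappa$ and $T$ is $P$ or $R$ accordingly. Induction on $p+q$ gives
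\begin{equation}\label{eq:read}
\hat g=g(\xi)+\sum_\kappa\pi_{g,\kappa}(P,R)\,e_\kappa ,
\end{equation}
where the polynomials $\pi_{g,\kappa}$ have no constant term and do not depend on $n$.

An action of player $2$ consists of a message $m$, numbers $y_i\in\{0,1\}$, and numbers $y_\kappa\in\{-M,M\}$, with $M$ fixed below. We want the expected utility of this action for type $jh$ to be the $j$-th entry of
\begin{equation}\label{eq:payoff}
\hat{\bar o}_m+\sum_iy_i\hat g_i+\sum_\kappa y_\kappa e_\kappa .
\end{equation}
This is a rational combination of the vectors $K_ks_\kappa$, $k\le3$, with coefficients independent of $n$. Moreover, $(K_ks_\kappa)_j$ is the expectation of $x_\kappa(\theta_2-\theta_1)_+^k$ given $\theta_2=jh$. Hence \eqref{eq:payoff} is realized at all levels by a single cubic game $\Gamma$.

\emph{An equilibrium.} Let $\sigma_1^n$ choose the coordinates of $x$ independently with means $s_\kappa=P^pR^q\xi^*_\nu$, where $\xi_0^*=\one$. These means lie in $[-4^\Delta,4^\Delta]$ for large $n$. Under $\sigma^n_1$ all $e_\kappa$ vanish and $\hat g_i\le0$. The best expected utility of player $2$ against $\sigma_1^n$ is therefore
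\[
V:=h^3\sum_j\max_mo_m(\xi^*)_j=h^3J(\xi^*).
\]

Given a message strategy $z$ and vectors $\lambda_i\in[0,1]^n$, put
\begin{equation}\label{eq:mu}
\mu_\kappa:=-\sum_m\pi_{\bar o_m,\kappa}(P,R)^\top z_m-\sum_i\pi_{g_i,\kappa}(P,R)^\top\lambda_i .
\end{equation}
The bounds on $\|P\|$ and $\|R\|$ give a computable integer $M\ge1$ that bounds all entries of $\mu_\kappa$, for all $n$, $z$ and $\lambda$. Let $\sigma_2[z,\lambda]$ choose the components of the action independently, with message law $z$ and with means $\lambda_i$ and $\mu_\kappa$. By \eqref{eq:read} and \eqref{eq:mu}, the terms containing $e_\kappa$ cancel. Against \emph{any} strategy of player $1$, this strategy thus earns $h\mathcal{L}(\xi)$, where
\[
\mathcal{L}(\xi):=h^2\sum_m\langle z_m,o_m(\xi)\rangle+\sum_i\langle\lambda_i,g_i(\xi)\rangle .
\]

The function $h^2J$ is a sum of maxima of affine functions, and its subdifferential at $\xi^*$ contains zero. Hence there are $z^n$ and $\lambda^n$ for which the affine function $\mathcal{L}$ has zero gradient, where $z^n_{\cdot,j}$ is supported on the maximizers of $o_m(\xi^*)_j$, and $\lambda^n_{i,j}\in[0,2h^2]$ vanishes when $g_i(\xi^*)_j<0$. Then $\mathcal{L}\equiv h^2J(\xi^*)$, so $\sigma_2^n:=\sigma_2[z^n,\lambda^n]$ earns $V$ against every strategy. Thus $(\sigma_1^n,\sigma_2^n)$ is a BNE and $V$ is the value of $\Gamma^n$.

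\emph{Proof of (a).} In an $\varepsilon$-BNE of a zero-sum game, the strategy of player $2$ guarantees at least $V-2\varepsilon$. Against $\sigma_1^n$ it earns at most $h^3\sum_m\langle z_m,o_m(\xi^*)\rangle$. This equals $V$ minus $\eta h^3$ times the sum in (a). We may take $C=2/\eta$.

\emph{Proof of (b).} Regard vectors as step functions. If uniformly bounded $\varphi_n$ converge weakly to $\varphi$, then $P\varphi_n\to2\int_0^\theta\varphi$ and $P^\top\varphi_n\to2\int_\theta^1\varphi$ uniformly. Since $R=(3P^2-h^2I)/2$, every polynomial in $P,R$ without constant term also turns such a sequence into a uniformly convergent one, as does its transpose.

Now $\xi^*_\nu\to0$ for $\nu\ge1$ and $\lambda^n\to0$, both uniformly. So the means under $\sigma_1^n$ converge uniformly, and hence so does $\sigma_1^n$. If $z^n$ converges weakly along a schedule, then the $\mu_\kappa$ converge uniformly along it. Each action probability of $\sigma_2^n$ is some $z^n_m$ times uniformly convergent factors, so it converges weakly.

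\emph{Proof of (c).} Let $\bar z^n$ be the cell averages of a given message strategy. The entries of $o_m(\xi)$ are bounded over all $n$ and all strategies. Hence $\sigma_2[\bar z^n,0]$ earns $O(h^2)$ in absolute value against every strategy, and $V=O(h^2)$. The pairs $(\sigma_1^n,\sigma_2[\bar z^n,0])$ are therefore $O(h^2)$-BNE. They converge as in (b), and their limit is the required BNE.
\end{proof}

By (c), the infinite game places no restriction on the message strategy. All the selection in the next section is caused by the grid.

\section{Discretization and Limit Sets}
In this section, we program the recurrence \eqref{eq:rec}. A \emph{machine} has a vector $\zeta(t)$ of nonnegative integer registers that evolves by
\[
\zeta(0)=\zeta'+n^2\zeta'',\qquad \zeta(t+1)=B\zeta(t)+\Phi(\chi(t)).
\]
Here $\zeta',\zeta''$ are nonnegative integer vectors and $B$ is an integer matrix. The bit vector $\chi(t)$ lists the outcomes of finitely many tests $\ell(\zeta(t))\ge1$ with integer affine $\ell$, and $\Phi$ is any integer vector-valued function of these bits.

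Counter machines are a special case, with the control state stored in $0/1$ registers. They may change several counters by one unit in a step, and they compute all computable functions \cite{Minsky}. Through $B$ we can also run clocks such as $4^t$ and $(t,t^2,t^3,t^4)$, and compare them with a register that holds $n^2$.

\begin{lemma}[Machine as a Recurrence]\label{lem:machine}
From a machine one can compute a recurrence \eqref{eq:rec} whose coordinates form an odd and an even group, each vanishing at indices $j$ of the other parity. For all $t\ge0$, the odd group of $w_{2t+5}$ contains $\zeta(t)$ and the numbers $\ell(\zeta(t))_+$, and the even group of $w_{2t+6}$ contains $\zeta(t)$.
\end{lemma}

\begin{proof}
Each group is computed from the other. The odd group holds $1$, $\zeta(t)$, and the numbers $\ell(\zeta(t))_+$ and $(\ell(\zeta(t))-1)_+$ for each test. The difference of these two numbers is the outcome of the test. So the Hamming distance $H_\chi$ from $\chi(t)$ to a fixed bit vector $\chi$ is linear in the odd group.

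The even group holds $1$, $\zeta(t)$, the indicators $(1-H_\chi)_+$ for all $\chi$, and an input block equal to zero. Then $\zeta(t+1)$ is the sum of the input block, $B\zeta(t)$, and $\sum_\chi\Phi(\chi)(1-H_\chi)_+$, which is linear in the even group. Let $w_4$ hold the constant $1$, the vector $\zeta(0)$ in its input block, and zeros elsewhere. The same linear form then returns $\zeta(0)$.
\end{proof}

Any computable sequence of natural numbers, or of pairs of them, has an \emph{enumerator}. This is a counter machine that starts with empty counters and writes the terms alternately into two banks of counters. Its control state records which bank holds the last completed term. After $s$ steps, that term has entries at most $s$. Its index is a computable nondecreasing function of $s$ that takes every large value.

We can now identify the limit sets.

\begin{theorem}[Characterization of Limit Sets]\label{thm:limit}
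For $\mathcal{K}\subseteq\G^{\M}$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\mathcal{K}=\Lambda(\Gamma)$ for a cubic game $\Gamma$.
\item $\mathcal{K}=\Lambda(\Gamma)$ for a general-sum game $\Gamma$ with continuous utilities whose values at rational types are rational and can be computed exactly.
\item $\mathcal{K}$ is the cluster set of a computable sequence of words.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii).

Assume (ii). Every element of $E_n$ is within $2/n$ of a word of length $n^2$: in each cell, round the probabilities to multiples of $1/n$ with sum one, and assign the $n$ subcells accordingly. The statement that a given word is within $2/n$ of $E_n$ is a first-order sentence over the reals with rational coefficients, so it is decidable \cite{Tarski}. For $n=1,2,\dots$, list all words of length $n^2$ with this property. The $n$-th list is finite and has Hausdorff distance at most $2/n$ from $E_n$. The concatenation of the lists therefore has cluster set $\Lambda(\Gamma)$, which proves (iii).

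Assume (iii), with words $\omega_1,\omega_2,\dots$. Encode a word as an integer in base $d+1$, with its first letter as the least significant digit and an extra leading $1$. We build a machine with $d+1$ display registers, of which one equals $1$ and the rest equal $0$.

The machine runs an enumerator of the codes until the first step $s$ with $s^4\ge n^2$, while counting the steps. So $s=\lceil\sqrt n\rceil$. Let $\omega_{k(n)}$ be the last completed word. Its code is at most $s$, so its length $l$ is $O(\log n)$. A counter machine divides numbers up to $s$ in $O(s)$ steps. Thus it finds $l$ and $\lfloor s/(2l)\rfloor$ in $O(s\log n)$ steps, and extracts each letter in $O(s)$ steps.

For each letter in turn, the machine displays the letter and waits. It waits by moving $s$ units back and forth between two counters, one unit per step, for $\lfloor s/(2l)\rfloor$ one-way trips. This takes $n/(2l)+O(s)$ steps. Hence the $i$-th letter appears at step $(i-1)n/(2l)+O(s\log n)$. The last letter stays on display.

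Apply Lemma \ref{lem:machine}, and let $f_m$ be the sum of the two sequences $X^i$ that carry the $m$-th display register. For $5\le j<n$, the only positive score at $j$ is that of the letter displayed at step $\lfloor(j-5)/2\rfloor$. Let $\Gamma$ be the game of Theorem \ref{thm:sim}. By part (a) with $\varepsilon=0$, type $jh$ sends this letter in every BNE of $\Gamma^n$ for large $n$. So every element of $E_n$ agrees with $\omega_{k(n)}$ on all but $O(\sqrt n\log^2n)$ cells. Since $k(n)$ is nondecreasing and takes every large value, $\Lambda(\Gamma)=\mathcal{K}$.
\end{proof}

The scores in this proof are exponentially small, so the argument needs exact equilibria. For threshold strategies, the computation can be finished within the first $O(\log n)$ types, and polynomial accuracy suffices. Let $\M=\{0,1\}$, and let $[\tau]$ denote the strategy that sends $1$ for $\theta_2\le\tau$ and $0$ otherwise.

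\begin{theorem}[Prescribed Thresholds]\label{thm:threshold}
From a computable sequence of rationals $\tau_k\in[0,1]$, one can compute a cubic game $\Gamma$ with the following properties. There are a constant $c$ and a computable nondecreasing function $k(n)$, taking every large value, such that the message strategies of all $n^{-c}$-BNE of $\Gamma^n$ are uniformly within $o(1)$ of $[\tau_{k(n)}]$. For each schedule $(n_i)$, the following are equivalent: the schedule is convergent; some $n_i^{-c}$-BNE of the games $\Gamma^{n_i}$ converge weakly; the numbers $\tau_{k(n_i)}$ converge.
\end{theorem}

\begin{proof}
Run an enumerator of the numerators and denominators of the $\tau_k$ until the first step $s$ with $64^s\ge n^2$, that is, $s=\lceil\frac13\log_2n\rceil$. Let $a/b=\tau_{k(n)}$ be the last completed term. Move $a$ and $b$ simultaneously into two fixed counters $\zeta_1,\zeta_2$, and leave them there. For large $n$ this is finished before step $T:=\lceil\log_2n\rceil$.

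Include $n^2-4^t$ among the tested forms. Its positive part is at least $n$ for $t<T$ and is zero for $t\ge T$. To the even group of Lemma \ref{lem:machine}, add the two coordinates
\[
\big(\zeta_i(t)-(n^2-4^t)_+\big)_+,\qquad i=1,2 .
\]
They vanish for $t<T$ and equal $a$ and $b$ afterwards. The corresponding sequences $X^i$ are therefore $a\psi$ and $b\psi$, where $\psi_j=h^{10}\gamma^{j-3}$ for even $j\in[2T+6,n)$, and $\psi_j=0$ otherwise. Choose the scores
\[
f_1:=P(a\psi),\qquad f_0:=(R-P^2)(b\psi)=2K_1(b\psi),
\]
and let $\Gamma$ be the game of Theorem \ref{thm:sim}.

The sum $S:=\sum_j\psi_j$ is at least $n^{-c_0}$ for a constant $c_0$, and $\psi$ decays geometrically after the index $2T+6=O(\log n)$. Uniformly for $j\ge\sqrt n$, we thus have $(P\psi)_j=2hS(1+o(1))$ and $(K_1\psi)_j=hS(jh+o(1))$. It follows that
\[
f_{1,j}-f_{0,j}=2hSb\,\big(\tau_{k(n)}-jh+o(1)\big).
\]
Fix $\delta>0$. For large $n$, every type with $j\ge\sqrt n$ and $|jh-\tau_{k(n)}|\ge\delta$ loses at least $hS\delta$ in score by departing from $[\tau_{k(n)}]$. By Theorem \ref{thm:sim}(a), the ex ante probability of a departure in an $\varepsilon$-BNE is at most
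\[
O(n^{-1/2})+2\delta+Cn^{3+c_0}\varepsilon/\delta .
\]
Since $\delta$ is arbitrary, the first claim holds with $c=c_0+4$.

Convergence of exact or of $n_i^{-c}$-BNE now forces $\tau_{k(n_i)}$ to converge. Conversely, if these numbers converge, then Theorem \ref{thm:sim}(b) supplies convergent exact BNE.
\end{proof}

By \cite{HZ}, every game has a convergent schedule. The next theorem shows that it may be impossible to find one. The diagonal argument is of a standard kind (cf.\ \cite{LZ}).

\begin{theorem}[No Computable Convergent Schedule]\label{thm:schedule}
There are a cubic game $\Gamma$ and a constant $c$ such that no algorithm prints a schedule $(n_i)$ along which some $n_i^{-c}$-BNE of the games $\Gamma^{n_i}$ converge weakly. An algorithm with access to fair coins prints such a schedule with probability zero.
\end{theorem}

\begin{proof}
For a computable array of bits $b_k(e)$, put
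\begin{equation}\label{eq:cantor}
\tau_k:=\sum_{e=1}^k2\,b_k(e)\,3^{-e}.
\end{equation}
These numbers lie in the Cantor set. A subsequence converges if and only if, for each $e$, the bit $b_k(e)$ is eventually constant along it.

Number all programs that print a stream of bits. Let $1-b_k(e)$ be the last bit that program $e$ prints within $k$ steps, or $0$ if it prints none. Let $\Gamma$ and $c$ be given by Theorem \ref{thm:threshold}.

Suppose that a randomized algorithm prints a schedule as in the statement with positive probability. By the Lebesgue density theorem, we can fix finitely many of its coins so that this probability exceeds $0.9$. Let $p_t(e)$ be the probability that it prints a level within $t$ steps and that the last such level $n$ has $b_{k(n)}(e)=1$. This rational number is computable from $t$ and $e$. On every successful run, the bits $b_{k(n_i)}(e)$ are eventually constant. Hence
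\begin{equation}\label{eq:osc}
\limsup_tp_t(e)-\liminf_tp_t(e)\le0.1 .
\end{equation}

By Kleene's recursion theorem \cite{Soare}, some program $e$ acts as follows. At stage $t$ it prints $1$ if $p_t(e)>0.7$, prints $0$ if $p_t(e)<0.3$, and otherwise repeats its previous bit, initially $0$. By \eqref{eq:osc}, its output is eventually constant.

If the constant is $0$, then $b_k(e)=1$ for all large $k$. This gives $\liminf_tp_t(e)\ge0.9$, so the program eventually prints only $1$. If the constant is $1$, then likewise $\limsup_tp_t(e)\le0.1$, so the program eventually prints only $0$. Both cases are contradictory.
\end{proof}

\begin{corollary}[Convergence along All Levels]\label{cor:full}
\leavevmode
\begin{enumerate}[(a)]
\item There is a cubic game for which the schedule $1,2,3,\dots$ is convergent and $\Lambda(\Gamma)=\{[\tau]\}$ with $\tau$ noncomputable. No computable bound that tends to zero controls the distance from all of $E_n$ to $[\tau]$.
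\item The set of cubic games for which the schedule $1,2,3,\dots$ is convergent is $\Pi^0_3$-complete.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Following \cite{Specker}, let $b_k(e)=1$ in \eqref{eq:cantor} exactly when program $e$ halts within $k$ steps. Then $\tau_k$ converges to a number $\tau$ whose ternary digits decide the halting problem. Apply Theorem \ref{thm:threshold}. A computable bound would let us compute $\tau$, by solving $\Gamma^n$ and reading off the ex ante probability of message $1$.

(b) By compactness, the schedule is convergent if and only if the following holds. For every $i$, there are $n_0$ and a pair of words over $\mathcal{X}$ and $\mathcal{Y}$ that is within $1/i$ of a BNE of $\Gamma^n$ for all $n\ge n_0$. The condition for a single $n$ is decidable \cite{Tarski}, so this is a $\Pi^0_3$ statement.

Conversely, every $\Pi^0_3$ statement can be put effectively in the form ``$S_e$ is finite for every $e$'', with uniformly computable sets $S_e\subseteq\mathbb{N}$ \cite{Soare}. Take $b_{2k}(e)=1_{\{k\in S_e\}}$ and $b_{2k+1}(e)=0$. Then \eqref{eq:cantor} converges exactly when the statement is true, and Theorem \ref{thm:threshold} completes the reduction.
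\end{proof}

\subsection{A Convergent Selection of $\varepsilon$-BNE in Zero-Sum Games}
The tolerance $n^{-c}$ in Theorem \ref{thm:schedule} cannot be raised to a sufficiently large multiple of $1/n$. This follows from the classical minimum-norm method for ill-posed problems \cite{TA}, which we record for comparison.

Let $\Gamma$ be zero-sum with continuous utilities. Choose $\delta_n\to0$ that bounds the oscillation of every $v^{x,y}$ on each square of the level-$n$ grid. For a cubic game we can take $\delta_n=O(1/n)$. Call a strategy $\delta$-optimal if it guarantees the value up to $\delta$.

\begin{proposition}[Minimum-Norm Selection]
Let each player choose the strategy of least Euclidean norm among his $2\delta_n$-optimal strategies in $\Gamma^n$. The resulting pairs are $4\delta_n$-BNE of $\Gamma^n$, and they converge in $L^2$, along all levels, to a BNE of $\Gamma$.
\end{proposition}

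\begin{proof}
The first claim is immediate. The utility of any strategy pair in $\Gamma$ is within $\delta_n$ of the utility of its cell averages in $\Gamma^n$. So the cell averages of an optimal strategy of $\Gamma$ are $2\delta_n$-optimal in $\Gamma^n$, and a $2\delta_n$-optimal strategy of $\Gamma^n$ is $4\delta_n$-optimal in $\Gamma$.

The optimal strategies of a player in $\Gamma$ form a nonempty closed convex subset of $L^2$. Let $\sigma^\circ$ be its unique element of least norm. Averaging does not increase the norm, so the chosen strategies have norm at most $\|\sigma^\circ\|$. Each of their weak cluster points is optimal and obeys the same bound, so it equals $\sigma^\circ$. Weak convergence together with this bound gives convergence in $L^2$.
\end{proof}

Each level of this selection requires solving $\Gamma^n$ for its value and then one convex quadratic program per player. In the game of Theorem \ref{thm:schedule}, it converges along all levels, whereas exact equilibria converge along no computable schedule.

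\end{document}
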